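# Online Nonlinear Control with Adversarial Disturbances: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic control of an unknown system $x_{h+1}=W^*\phi(x_h,a_h)+w_h+\sigma g_h$, where $\phi$ is a known feature map, $g_h$ is standard Gaussian, and an oblivious adversary picks disturbances with $\|w_h\|_2\le R$. The learner plays $T$ episodes of length $H$ and competes with $N$ policies. If $W^*$ is known, or if $R=0$, the regret is $\sqrt T$ times a polynomial in the horizon, the dimensions and $\log N$. We show that no such guarantee holds when both difficulties are present.

The governing quantity is the disturbance energy $\mathcal E=HR^2/\sigma^2$. Once $\mathcal E$ and $H$ exceed a fixed power of $\log(NTH)$, the worst-case regret is $\Theta(H\min\{T,\sqrt{NT}\})$, already in polylogarithmic dimension. A bandit algorithm that ignores both the model and the states is then optimal. Conversely, regret $e^{O(\mathcal E)}\sqrt T$ is attainable up to polynomial factors. Thus, for $R=\sigma H^{-\gamma}$, the problem is polynomially learnable if and only if $\gamma\ge1/2$.

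## 1 Introduction

Learning to control an unknown dynamical system is a central problem in reinforcement learning. A standard model is the kernelized nonlinear regulator [MJR20, KKL+20], in which the next state is an unknown linear function of known nonlinear features, plus noise. Kakade et al. [KKL+20] obtain $\sqrt T$ regret with polynomial dependence on the horizon and the dimensions. They allow discontinuous features and arbitrary bounded rewards, but require Gaussian noise that is independent across steps.

Disturbances such as wind, load and demand persist over time. Persistence changes the statistical problem, because today's disturbance enters tomorrow's features. For example, take $x_1=0$ and $x_{h+1}=\theta x_h+w+\sigma g_h$, where $w=\pm R$ has a random sign that is fixed throughout each episode. Regressing $x_3$ on $x_2$ converges to $\theta+R^2/(R^2+\sigma^2)$. More data does not remove this bias.

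Nonstochastic control overcomes the difficulty for *linear* systems. With convex costs, [ABH+19] obtain $\widetilde O(\sqrt T)$ regret for known dynamics and [HKS20] obtain $\widetilde O(T^{2/3})$ for unknown dynamics. With strongly convex costs, $\widetilde O(\sqrt T)$ is possible for unknown dynamics, both under a sum of stochastic and oblivious noise [SSH20] and under fully adversarial noise [Sim20]. For known linear dynamics, [Xu26] competes with general finite policy classes. For unknown *nonlinear* systems, the guarantees of [KKL+20, CBK20, STS+25] assume stochastic noise that is fresh at each step. We know of no result that decides whether the two theories can be combined:

> *Can an unknown nonlinear regulator be controlled with polynomial regret under bounded adversarial disturbances?*

We show that it cannot, even when each disturbance is much smaller than the Gaussian noise. We also locate the disturbance size at which the answer changes.

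### 1.1 Summary of contributions

**A tight lower bound:** We construct systems with two actions and polylogarithmic dimension on which every learner has regret $\Omega(H\min\{T,\sqrt{NT}\})$ (Theorem 1). The disturbances are i.i.d. across episodes, with a known law that does not depend on $W^*$. The hardness comes from their dependence within an episode.

**Learning under weak disturbances:** We prove a $\sqrt T$ upper bound that is logarithmic in $N$ and polynomial in the other parameters, apart from a factor $e^{8\mathcal E}$ (Theorem 2).

**A sharp threshold:** The two results place the boundary of polynomial learnability at $R=\sigma H^{-1/2}$ (Corollary 3).

**Lipschitz systems:** Without the Gaussian term, the lower bound also holds for dynamics and rewards with Lipschitz constant $3$ (Theorem 4).

## 2 Problem Formulation

The state space is $\mathbb R^d$ and the action set $\mathcal A$ is finite. The learner knows the initial state $x_1$, a measurable reward $r:\mathbb R^d\times\mathcal A\to[0,1]$, and a measurable feature map $\phi:\mathbb R^d\times\mathcal A\to\mathbb R^k$ with $\|\phi\|_2\le1$. In episode $t\le T$,
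$$x_{h+1}=W^*\phi(x_h,a_h)+w_{t,h}+\sigma g_{t,h},\qquad h=1,\dots,H.$$
The unknown matrix has operator norm at most $B$. The vectors $g_{t,h}\sim\mathcal N(0,I_d)$ are independent. The disturbances satisfy $\|w_{t,h}\|_2\le R$ and are fixed before play begins. The learner observes every state and may use any randomized, history-dependent rule.

**Regret.** Let $\Pi$ be a known class of at most $N$ policies, each mapping a step and a state to an action. Let $J_t(\pi)$ be the expected total reward of $\pi$ under the disturbances $w_t=(w_{t,h})_{h\le H}$. Define
$$\mathrm{Reg}(T)=\max_{\pi\in\Pi}\sum_{t=1}^TJ_t(\pi)-\mathbb E\sum_{t=1}^T\sum_{h=1}^H r(x_{t,h},a_{t,h}).$$
For $\sigma>0$, the *disturbance energy* is $\mathcal E=HR^2/\sigma^2$.

**Remark 1 (Two baselines).** If $W^*$ is known, the learner can recover the total noise after each episode and simulate every policy. Exponential weights then gives regret $O(H\sqrt{T\log N})$. If $W^*$ is unknown, the policies can be treated as bandit arms. The $O(\sqrt{NT})$ bound of [AB09] for oblivious rewards in $[0,1]$ then gives regret $O(H\min\{T,\sqrt{NT}\})$.

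## 3 Masked Product Systems

**Design Philosophy.** In our hard instances, $W^*$ encodes a secret $\theta\in\{0,1\}^m$. The first $m$ actions of an episode form a guess. Each bit $s_i=\mathbf 1\{a_i=\theta_i\}$ is linear in $W^*$. The rest of the episode computes the product $s_1\cdots s_m$ and pays a noisy version of it. Since all states are visible, the disturbances must mask every intermediate value.

**Multiplying masked bits.** A *query* $(i,c)$, with $c\in\{0,1\}$, returns $cs_i\oplus\rho$. Each query has its own *mask* bit $\rho$, chosen in advance by the adversary. Algorithm 1 produces a masked copy of $c\prod_{i\in I}s_i$, using arithmetic modulo $2$.

> **Algorithm 1: $\mathrm{Prod}(I,c)$**
> 1. If $I=\{i\}$, return the answer to the query $(i,c)$.
> 2. Split $I$ into $I_1,I_2$, with sizes differing by at most one.
> 3. Set $x=\mathrm{Prod}(I_1,c)$ and $y=\mathrm{Prod}(I_2,1)$.
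> 4. Set $x'=\mathrm{Prod}(I_1,cy)$ and $y'=\mathrm{Prod}(I_2,x)$.
> 5. Return $xy\oplus x'\oplus y'$.

**Masking with real disturbances.** The system adds real numbers, and bounded noise cannot hide a constant shift because the mean moves. We therefore make the noise chaotic. An exponentially small shift, followed by suitable feedback, carries one typical noise path to a very different typical path.

Let $\lambda$ be a large integer. Put
$$\mathrm{saw}(x)=2(x-\mathrm{round}(x)),\qquad F(x)=\mathbb E_{Z\sim\mathcal N(0,1)}\,\mathrm{saw}(x+\lambda^{-2}Z).$$
Thus $|F|\le1$, and $F$ is a smoothed version of doubling modulo $1$.

A *block* has $\ell=\lambda^2+2$ coordinates. These are $\lambda$ consecutive *runs* $(e_{j,1},\dots,e_{j,\lambda})$, followed by a pair $e_{\rm out}\in\mathbb R^2$. Write $\Theta(e)=\sum_je_{j,\lambda}$ and $u(e)=(\cos2\pi\Theta(e),\sin2\pi\Theta(e))$. For $\beta\in\{0,1\}$, let $P_\beta$ be the law of
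$$e_{j,1}=\xi_{j,1},\qquad e_{j,l+1}=F(e_{j,l})+\xi_{j,l+1},\qquad e_{\rm out}=(-1)^\beta\lambda\,u(e)+\xi_{\rm out},\tag{1}$$
where the $\ell$ coordinates of $\xi$ are independent with density $f(x)=\operatorname{sech}(x)/\pi$.

To answer a query with hidden value $b=cs_i$, the system displays $o=e+bv$. The noise $e$ has law close to $P_\rho$, and Algorithm 2 computes the shift $v$ causally. Its aim is to move $\Theta$ by $1/2$ modulo $1$, which reverses $u$. The algorithm uses *readings* $\tilde o_i$ with $|\tilde o_i-o_i|\le16^{-\lambda}$, and rounds each shift toward zero to a multiple of $16^{-\lambda}$.

> **Algorithm 2: Shift rule and decoder for one block**
> 1. Set $S=0$.
> 2. For $j=1,\dots,\lambda$:
>    - If $S$ is within $2^{-\lambda}$ of $\mathbb Z+\frac12$, set $v_{j,1}=0$. Otherwise set $v_{j,1}=2^{1-\lambda}\delta$, where $\delta$ is the fractional part of $\frac12-S$.
>    - For $l<\lambda$, set $v_{j,l+1}=F(\tilde o_{j,l})-F(\tilde o_{j,l}-v_{j,l})$.
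>    - Add $v_{j,\lambda}$ to $S$.
> 3. Set $v_{\rm out}=0$. Return $0$ if $\langle\tilde o_{\rm out},u(\tilde o)\rangle>0$, and $1$ otherwise.

The feature map executes both algorithms and keeps their memory in the state. After entering its guess, the learner cannot influence the episode.

## 4 Main Results

### 4.1 Regret lower bound

**Theorem 1 (Lower bound).** *There are universal constants $C_1,C_2,c_0>0$ with the following property. Let $N\ge2$, $\sigma>0$ and $\lambda=\lceil C_1\log(NTH)\rceil$, and suppose*
$$\min\{H,\mathcal E\}\ge C_2\lambda^{16}.$$
*Then there are $\phi,r,\Pi$, with $|\mathcal A|=2$, $d,k\le C_2\lambda^2$ and $B\le\sigma\lambda^7$, such that every learner has*
$$\mathrm{Reg}(T)\ge c_0H\min\{T,\sqrt{NT}\}$$
*for some $W^*$ and some disturbances. The bound also holds on average when $W^*$ is uniform on a known set and $w_1,\dots,w_T$ are i.i.d. from a known law, independently of $W^*$.*

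**Remark 2 (Tightness).** Theorem 1 matches the bandit baseline of Remark 1 up to a constant. It is information-theoretic and uses no cryptographic assumption.

*Proof Strategy:* We show that the answers in Algorithm 1 are uniform bits, and that the mask of its output is a function of the query masks alone. Next, a block reveals $b\oplus\rho$ and essentially nothing else. An analytic continuation argument approximates $P_\rho$ by a bounded disturbance plus *independent* Gaussian noise. Finally, repeating each coordinate over many steps makes the disturbance as small as required. Appendices B and C.1 give the details.

### 4.2 Regret under weak disturbances

**Theorem 2 (Upper bound).** *Let $\sigma>0$ and $K=B+R+\sigma$. For every $\phi,r,\Pi$ there is a learner such that, for all admissible $W^*$ and disturbances,*
$$\mathrm{Reg}(T)\le C\,\frac{KH^2}{\sigma}\Big(1+\frac{16R^2}{\sigma^2}\Big)^{H/2}\sqrt{kT\Big(kd\log\frac{3KHT}{\sigma}+\log N\Big)},$$
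*where $C$ is universal. The factor $(1+16R^2/\sigma^2)^{H/2}$ is at most $e^{8\mathcal E}$.*

**Remark 3.** Disturbances with $\mathcal E=1$ can change the law of every episode by a constant in total variation, so they cannot be treated as a vanishing model error. The learner is obtained from a minimax theorem, and we make no claim of computational efficiency.

*Proof Strategy:* Under the correct matrix, the law of the residuals does not depend on the policy. Under a wrong matrix, different policies translate the residuals by different amounts. We bound how much of this translation the disturbances can conceal, and insert the bound into an information-ratio argument (Appendix C.2).

## 5 Special cases: Polynomial Scaling and Lipschitz Systems

### 5.1 The threshold

**Corollary 3.** *Fix $\gamma\in\mathbb R$ and let $R=\sigma H^{-\gamma}$.*

1. *If $\gamma\ge1/2$, regret $\mathrm{poly}(H,d,k,B/\sigma,\log N)\cdot\widetilde O(\sqrt T)$ is attainable.*
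2. *If $\gamma<1/2$, put $p=\min\{1,1-2\gamma\}/16$. For all large $H$, there is a system with $d,k,B/\sigma,\log N\le H$ on which every learner has worst-case regret at least $c_0HT$ at some $T=\exp(\Omega(H^p))$.*

In the second case, no bound $\mathrm{poly}(H,d,k,B/\sigma,\log N)\,T^{1-\epsilon}$ is possible for any fixed $\epsilon>0$.

| Setting | Regret | Source |
|---|---|---|
| $W^*$ known | $O(H\sqrt{T\log N})$ | Remark 1 |
| $W^*$ unknown, $R=0$ | $\widetilde O(\sqrt{k(k+d+H)H^3T})$ | [KKL+20] |
| $W^*$ unknown, $\mathcal E=O(1)$ | $\widetilde O(\frac{KH^2}{\sigma}\sqrt{k(kd+\log N)T})$ | Theorem 2 |
| $W^*$ unknown, $\min\{H,\mathcal E\}\ge C_2\lambda^{16}$ | $\Theta(H\min\{T,\sqrt{NT}\})$ in the worst case | Theorem 1 |

### 5.2 Lipschitz systems

The features in Theorem 1 are discontinuous, as the model of [KKL+20] permits. Under purely adversarial noise, Lipschitz continuity does not restore learnability.

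**Theorem 4 (Lipschitz lower bound).** *Let $\sigma=0$ and $R=1$. With $N$ and $\lambda$ as in Theorem 1, suppose $H\ge C_2\lambda^3$. Then the regret bound of Theorem 1 holds for a system with two actions and $d,k,B=O(\lambda^2)$, in which $r(\cdot,a)$ and $W^*\phi(\cdot,a)$ are $3$-Lipschitz in the sup norm.*

## 6 Conclusion

Unknown nonlinear dynamics and adversarial disturbances are each tractable alone. Together they are as hard as an unstructured bandit once the disturbance energy is polylogarithmic, while bounded energy keeps the problem tractable. We have not optimized the exponent $16$, and the exact growth of regret with $\mathcal E$ remains open. Our lower bounds also leave open systems that are contracting, or that have both Lipschitz features and full-rank Gaussian noise.

## References

- [AB09] Audibert, Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
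- [ABH+19] Agarwal, Bullins, Hazan, Kakade, Singh. Online control with adversarial disturbances. ICML 2019.
- [ACFS02] Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- [BC92] Ben-Or, Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992.
- [BDKP15] Bubeck, Dekel, Koren, Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT 2015.
- [Bea91] Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO 1991.
- [CBK20] Curi, Berkenkamp, Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. NeurIPS 2020.
- [CH21] Chen, Hazan. Black-box control for linear dynamical systems. COLT 2021.
- [Fan53] Fan. Minimax theorems. PNAS, 1953.
- [HKS20] Hazan, Kakade, Singh. The nonstochastic control problem. ALT 2020.
- [IK00] Ishai, Kushilevitz. Randomizing polynomials. FOCS 2000.
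- [KECM21] Kwon, Efroni, Caramanis, Mannor. RL for latent MDPs: regret guarantees and a lower bound. NeurIPS 2021.
- [KKL+20] Kakade, Krishnamurthy, Lowrey, Ohnishi, Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS 2020.
- [MGSH21] Minasyan, Gradu, Simchowitz, Hazan. Online control of unknown time-varying dynamical systems. NeurIPS 2021.
- [MJR20] Mania, Jordan, Recht. Active learning for nonlinear system identification with guarantees. arXiv, 2020.
- [RV16] Russo, Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- [Sim20] Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS 2020.
- [SOGY90] Shinbrot, Ott, Grebogi, Yorke. Using chaos to direct trajectories to targets. Phys. Rev. Lett., 1990.
- [SSH20] Simchowitz, Singh, Hazan. Improper learning for non-stochastic control. COLT 2020.
- [Ste89] Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist., 1989.
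- [STS+25] Sukhija, Treven, Sferrazza, Dörfler, Abbeel, Krause. SOMBRL: scalable and optimistic model-based RL. NeurIPS 2025.
- [TWYS21] Tian, Wang, Yu, Sra. Online learning in unknown Markov games. ICML 2021.
- [Xu26] Xu. Online control via counterfactual tracking. arXiv:2607.13029.

## A Other Related Works

Exponential lower bounds are known for adversarially changing transitions [TWYS21] and for latent MDPs [KECM21]. In those constructions, the changing or latent component carries the secret. Additive disturbances alone cannot do this, by Remark 1, and ours are independent of the secret. Lower bounds in nonstochastic control use instability with unbounded costs [CH21] or time-varying system matrices [MGSH21]. Here the matrix is fixed and the rewards are bounded.

Several of our tools are classical. The identity behind Algorithm 1 is a form of Beaver's masked multiplication [Bea91], and its four-call recursion resembles [BC92]. A transcript that reveals only an output is a randomized encoding [IK00]. Steering chaotic orbits by tiny perturbations appears in [SOGY90]. Undoing Gaussian noise with imaginary Gaussian noise appears in [Ste89]. The upper bound uses the information ratio and linear decoupling argument of [RV16], transferred to adversarial problems by minimax duality as in [BDKP15].

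## B Technical Details for Section 4

Throughout, $\lambda$ exceeds a universal constant. We repeatedly use *stepwise coupling*: the total variation distance between two sequential laws is at most the expected sum, under either law, of the distances between their one-step conditional laws.

### B.1 Masked multiplication

**Lemma 5.** *The call $\mathrm{Prod}([m],1)$ makes a fixed number $q\le4m^2$ of queries. Its output is a function $G(A_1,\dots,A_q)$ of the answers. There is a function $\kappa$ such that, for all $s$ and all masks,*
$$G(A_1,\dots,A_q)=s_1\cdots s_m\oplus\kappa(\rho_1,\dots,\rho_q).$$
*If the masks are independent and uniform, then so are the answers, for every $s$.*

*Proof.* The recursion has depth $\lceil\log_2m\rceil$ and branching factor four, so $q\le4m^2$.

Write $s_I=\prod_{i\in I}s_i$. We show by induction that $\mathrm{Prod}(I,c)=cs_I\oplus\kappa_I$, where $\kappa_I$ depends only on the masks used in that call. In particular, it depends on neither $c$ nor $s$. This holds for singletons. Otherwise, working modulo $2$,
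$$x=cs_{I_1}+\kappa_1,\quad y=s_{I_2}+\kappa_2,\quad x'=cys_{I_1}+\kappa_3,\quad y'=xs_{I_2}+\kappa_4.$$
Expanding $\kappa_1\kappa_2=(x+cs_{I_1})(y+s_{I_2})$ gives
$$xy+x'+y'=cs_I+(\kappa_1\kappa_2+\kappa_3+\kappa_4),$$
which completes the induction.

Finally, $A_j$ equals $\rho_j$ plus a function of $s$ and the earlier answers. Uniform masks therefore give uniform answers. ∎

### B.2 Splitting off independent Gaussian noise

**Lemma 6.** *Let $p$ be a positive density on $\mathbb R^\ell$. Suppose $\log p$ extends holomorphically to a neighborhood of $\{z:\|\operatorname{Im}z\|_\infty\le\tau\}$, with $\|\nabla\log p\|_1\le1/\tau$ on that set. Let $\mathcal B$ be a box, let $\sigma_0>0$, and suppose*
$$\eta:=4\ell e^{-\tau^2/(2\sigma_0^2)}+3p(\mathcal B^c)<1.$$
*Then some probability law $\mu$ on $\mathcal B$ satisfies $\mathrm{TV}(\mu*\mathcal N(0,\sigma_0^2I),p)\le\eta$.*

*Proof.* Let $U,V\sim\mathcal N(0,\sigma_0^2I)$ be independent, and define
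$$\nu(x)=\operatorname{Re}\mathbb E\big[p(x+iV)\mathbf 1\{\|V\|_\infty\le\tau\}\big].$$
When $\|V\|_\infty\le\tau$, the gradient bound gives $p(x+iV)=p(x)e^{y}$ with $|y|\le1$. This number has positive real part and modulus at most $3p(x)$. Hence $0\le\nu\le3p$.

Put $\zeta=U+iV$ and $\mathcal D=\{\max_j|\zeta_j|\le\tau\}$, so that $\Pr(\mathcal D^c)\le\ell e^{-\tau^2/(2\sigma_0^2)}$. The Gaussian convolution of $\nu$ at $x$ is
$$\operatorname{Re}\mathbb E\big[p(x+\zeta)\mathbf 1\{\|V\|_\infty\le\tau\}\big].$$
The coordinates of $\zeta$ are independent and rotation invariant. By the mean value property, the event $\mathcal D$ contributes exactly $p(x)\Pr(\mathcal D)$. The rest has $L^1$ norm at most $3\Pr(\mathcal D^c)$, because $|p(x+\zeta)|\le3p(x+U)$ there. So the convolution is within $4\Pr(\mathcal D^c)$ of $p$ in $L^1$.

Restricting $\nu$ to $\mathcal B$ adds at most $3p(\mathcal B^c)$ to this error. Normalizing at most doubles it, and total variation is half the $L^1$ distance. ∎

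### B.3 One block implements one query

**Lemma 7.** *There are laws $\mu_0,\mu_1$ on $[-2\lambda,2\lambda]^\ell$ such that the following holds for any measurable reading maps $o_i\mapsto\tilde o_i$ of accuracy $16^{-\lambda}$.*

1. *Let $b,\rho\in\{0,1\}$ and $w\sim\mu_\rho$, and let $g$ be an independent standard Gaussian vector. The sequence $o_i=bv_i+w_i+\lambda^{-5}g_i$, with $v$ from Algorithm 2, has law within $2^{-\lambda/2}$ of $P_{b\oplus\rho}$ in total variation.*
2. *If $o\sim P_\beta$, Algorithm 2 returns $\beta$ with probability at least $1-2^{-\lambda/2}$.*

*Proof.* We use three properties of a variable $\xi$ with density $f$:

- $\Pr(|\xi|>t)\le2e^{-t}$;
- $\mathrm{TV}(\xi,\xi+t)\le|t|$;
- the density of $\xi$ modulo $1$ is at most $2$.

**Step 1: the function $F$.** It is entire, being the Gaussian convolution of a bounded function. Differentiating the kernel gives
$$|F'(z)|\le e^{1/2}\lambda^2\,\mathbb E\sqrt{Z^2+1}\le3\lambda^2\qquad\text{for }|\operatorname{Im}z|\le\lambda^{-2}.$$
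Call $x\in\mathbb R$ *regular* if its distance from $\mathbb Z+\frac12$ is at least $1/(16\lambda)$. The function $\mathrm{saw}$ is affine within that distance of a regular point. By symmetry of $Z$, every regular $x$ satisfies
$$|F(x)-\mathrm{saw}(x)|\le2\Pr(|Z|\ge\lambda/16)\le8^{-\lambda}.\tag{2}$$
Reading and rounding errors together are at most $(6\lambda^2+1)16^{-\lambda}$, so
$$\big|v_{j,l+1}-F(o_{j,l})+F(o_{j,l}-v_{j,l})\big|\le8^{-\lambda}.\tag{3}$$

**Step 2: the laws $\mu_\beta$.** The log density of $P_\beta$ is $\sum_i\log f(e_i-M_i(e_{<i}))$, where the $M_i$ are the conditional means in (1). Take $\tau=1/(9\lambda^4)$.

On the corresponding strip, each argument $z_i-M_i(z_{<i})$ has gradient of $\ell_1$ norm at most $8\lambda^2$. For run coordinates this follows from Step 1. For the last two coordinates, the norm is at most $1+2\pi\lambda^2\cosh(2\pi\lambda\tau)$. Each argument therefore has imaginary part at most $8\lambda^2\tau<\pi/4$ in absolute value.

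In that range $\log f$ is holomorphic, and its derivative $-\tanh$ has modulus at most $1$. So the gradient of the log density has $\ell_1$ norm at most $8\lambda^2\ell\le1/\tau$.

Apply Lemma 6 with $\sigma_0=\lambda^{-5}$ and $\mathcal B=[-2\lambda,2\lambda]^\ell$. Since $|M_i|\le\lambda$ on real inputs, we obtain $\mu_\beta$ with
$$\mathrm{TV}\big(\mu_\beta*\mathcal N(0,\lambda^{-10}I),P_\beta\big)\le4\ell e^{-\lambda^2/162}+6\ell e^{-\lambda}\le2^{-\lambda}.$$
This proves part 1 for $b=0$. For $b=1$, the observation is a fixed function of the total noise. At a cost of $2^{-\lambda}$, we may therefore assume $o=e+v$ with $e\sim P_\rho$.

**Step 3: the phase moves by one half.** Call run $j$ *clean* if all $e_{j,l}$ and $o_{j,l}$ are regular. Each of these $2\lambda$ numbers is a function of the past plus $\xi_{j,l}$. Each is thus irregular with conditional probability at most $1/(4\lambda)$. Given the earlier runs, a run is clean with probability at least $1/2$.

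In a clean run, (2) and (3) give $v_{j,l+1}\equiv2v_{j,l}\pmod1$ up to an error of $3\cdot8^{-\lambda}$. If the run starts from $2^{1-\lambda}\delta$, then $v_{j,\lambda}\equiv\delta\pmod 1$ up to an error of $3\cdot2^\lambda8^{-\lambda}\le2^{-\lambda}$. This brings $S$ within $2^{-\lambda}$ of $\mathbb Z+\frac12$, after which all shifts vanish.

The final value of $S$ is $\Theta(o)-\Theta(e)$. Hence, with probability at least $1-2^{-\lambda}$,
$$\|u(o)+u(e)\|_2\le2\pi2^{-\lambda}.\tag{4}$$

**Step 4: comparison with $P_{1\oplus\rho}$.** The past observations determine the past noise through $e=o-v$. Given them, $o_i$ has density $f$ up to a translation, both in our process and under $P_{1\oplus\rho}$. The two translations differ by:

- $|v_{j,1}|\le2^{1-\lambda}$ at the start of a run;
- $|F(e_{j,l})+v_{j,l+1}-F(o_{j,l})|\le8^{-\lambda}$ inside a run, by (3);
- at most $2\pi\lambda2^{-\lambda}$ in each of the last two coordinates, on the event (4).

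Stepwise coupling bounds the total variation distance by $O(\lambda2^{-\lambda})$. This proves part 1.

**Step 5: decoding.** Under $P_\beta$,
$$\langle o_{\rm out},u(o)\rangle=(-1)^\beta\lambda+\langle\xi_{\rm out},u(o)\rangle.$$
Except with probability $4e^{-\lambda/2}\le2^{-\lambda/2}$, both coordinates of $\xi_{\rm out}$ are at most $\lambda/2$ in absolute value. The inner product then has sign $(-1)^\beta$ and magnitude at least $\lambda/4$. The readings change it by $O(\lambda^216^{-\lambda})$, so the decoder is correct. ∎

## C Omitted Proofs from Section 4

### C.1 Proof of Theorem 1 (Lower bound)

Set
$$m=\lfloor\log_2N\rfloor,\quad \varepsilon=\frac1{12}\min\Big\{1,\sqrt{2^m/T}\Big\},\quad n=\Big\lceil\frac{4\lambda^{12}\sigma^2}{R^2}\Big\rceil,\quad\alpha=\frac{\sigma\lambda^5}{\sqrt n}.$$
For large $C_1$, we have $m\le\lambda$ and $\log_2H\le\lambda$.

**The program.** The state consists of a signal coordinate $x^0$ and $M$ memory coordinates. Each episode runs the following program.

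1. Record the first $m$ actions as $a\in\{0,1\}^m$. Ignore all later actions.
2. Run $\mathrm{Prod}([m],1)$. Then make one more query, $(1,0)$, with answer $A_{q+1}$.
3. Pay the bit $G(A_1,\dots,A_q)\oplus A_{q+1}$ in each of the last $H'=\lfloor H/2\rfloor$ steps. Pay nothing earlier.

Each query $(i,c)$ uses one block. Coordinate $j$ of the block occupies $n$ consecutive steps. In each of them the new signal is
$$x^0=\alpha(cs_iv_j+w_j)+\sigma g,$$
with the same $v_j,w_j$ and a fresh Gaussian $g$. The program rounds the $n$ values $x^0/\alpha$ to multiples of $16^{-\lambda}$ and uses their mean as the reading $\tilde o_j$. Algorithm 2 supplies the shifts and the answer.

Parts 1 and 2 take at most
$$m+2+(4m^2+1)\ell n\le6\lambda^4+24\lambda^{16}H/\mathcal E\le H/2$$
steps, provided $C_2\ge60$.

**The disturbances.** Independently in each episode, draw uniform bits $\rho_1,\dots,\rho_q$ and an independent $Z\sim\mathrm{Bernoulli}(\frac12-\varepsilon)$. Put $\rho_{q+1}=\kappa(\rho_1,\dots,\rho_q)\oplus Z$. Given the masks, draw the vector $w$ for each block independently from the corresponding $\mu_\rho$. All other disturbances are zero.

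This law does not involve $\theta$, the actions or the Gaussian noise. Each disturbance has norm at most $2\lambda\alpha\le R$.

**The features.** A memory bit is written as $\pm\sigma\lambda$ and read from the sign of its coordinate. The memory holds a clock, $a$, the answers so far, the running sums, the registers of Algorithm 2, and a reward bit. The function $r$ reads the reward bit.

Suppose every Gaussian coordinate in the episode has absolute value below $\lambda$. Then all bits are read correctly, and each of the $O(1)$ numerical registers needs $O(\lambda)$ bits. So $M=O(\lambda^2)$ suffices. This event fails with probability at most $2dHe^{-\lambda^2/2}$. At that cost, we may assume that the program runs without memory errors or overflow.

Before normalization, $M$ features are the signs of the updated memory, each with coefficient $\sigma\lambda$ in its own row. Another $2m$ features are indexed by $(i,a')\in[m]\times\{0,1\}$. During query $(i,c)$, feature $(i,a_i)$ equals $cv_j$ and the others in this group vanish. The signal row has entries $\alpha\mathbf 1\{\theta_i=a'\}$, which produces the required drift $\alpha cs_iv_j$.

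All features are functions of the current state and action, and none involves $\theta$. Divide them by $\sqrt{M+4}$ and multiply the matrix by the same factor. Then $\|\phi\|_2\le1$ and $B=O(\lambda)\max\{\alpha\sqrt m,\sigma\lambda\}\le\sigma\lambda^7$.

Let $\Pi$ consist of the $2^m$ policies that enter a fixed string $a$.

**Reduction to a bandit.** Fix $\theta$. The guess $a$ is made before any disturbance of the episode acts, so it is independent of that episode's masks.

The exact mean of the $n$ values $x^0/\alpha$ is
$$o_j=cs_iv_j+w_j+\lambda^{-5}g_j,$$
with $g_j$ standard Gaussian. The deviations of the $n$ values from their mean are Gaussian, and are independent of all the $g_j$ and all disturbances. Conditional on these deviations, $\tilde o_j$ is a function of $o_j$ with accuracy $16^{-\lambda}$. So Lemma 7 applies.

Define an *ideal episode* as follows. Each answer $A$ equals $cs_i\oplus\rho$ exactly, and the means of its block are drawn from $P_A$. Independent Gaussian deviations are then added. The memory coordinates are generated by running the program on the resulting signal.

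Condition on the masks and couple the real and ideal episodes block by block. If all earlier blocks agree and were decoded correctly, the next query is the same in both. By Lemma 7, the two episodes agree and all blocks are decoded correctly, except with probability
$$\iota\le2(q+1)2^{-\lambda/2}+2dHe^{-\lambda^2/2}.$$
For large $C_1$, we have $T^2\iota\le10^{-3}$.

By Lemma 5, the ideal output bit is
$$Y=G(A_1,\dots,A_q)\oplus A_{q+1}=\mathbf 1\{a=\theta\}\oplus Z.$$
The answers $A_1,\dots,A_q$ are uniform and independent of $Y$, and $A_{q+1}=G(A_1,\dots,A_q)\oplus Y$. Hence the entire ideal episode can be simulated from $(a,Y)$ without knowing $\theta$.

Any learner therefore induces an algorithm for a Bernoulli bandit with $2^m$ arms. Arm $\theta$ has mean $\frac12+\varepsilon$ and the others have mean $\frac12-\varepsilon$.

**The bandit bound.** We follow [ACFS02]. Let $T_\theta$ count pulls of arm $\theta$, and let $\mathbb E_0$ refer to the bandit with all means $\frac12-\varepsilon$. The divergence between the two Bernoulli laws is at most $16\varepsilon^2$. The chain rule and Pinsker's inequality give
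$$\mathbb E_\theta T_\theta\le\mathbb E_0T_\theta+T\sqrt{8\varepsilon^2\,\mathbb E_0T_\theta}.$$
Averaged over uniform $\theta$, this is at most $T2^{-m}+T\sqrt{8\varepsilon^2T2^{-m}}\le3T/4$. The average bandit regret is thus at least $\varepsilon T/2$.

Now compare with the policy that enters $\theta$, and undo the coupling. The regret, averaged over $\theta$ and the disturbances, is at least
$$H'\varepsilon T/2-2HT^2\iota\ge c_0H\min\{T,\sqrt{NT}\}.$$
Here we used $H'\ge H/3$ and $2^m\ge N/2$. Some fixed $\theta$ and disturbance sequence attain this average. ∎

### C.2 Proof of Theorem 2 (Upper bound)

Write $D(P,Q)=\|\sqrt p-\sqrt q\|_2$, so that $\mathrm{TV}\le D$ and $D^2\le\mathrm{KL}$. We use three standard facts. The first follows from Cauchy–Schwarz, and the other two from the triangle inequality in $L^2$.

- **(D1)** If every unit projection of $X$ has second moment at most $L^2$ under $P$ and $Q$, then $\|\mathbb E_PX-\mathbb E_QX\|_2\le2L\,D(P,Q)$.
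- **(D2)** $\mathbb E_{P_X}D^2(P_{Y|X},Q_{Y|X})\le4D^2(P_{XY},Q_{XY})$.
- **(D3)** If $0\le\psi\le L$, then $\mathbb E_P\psi\le2\mathbb E_Q\psi+2L\,D^2(P,Q)$.

**Step 1: reduction to a Bayesian problem.** Let $\mathcal W$ be a $\sigma/(HT^2)$-net of the operator-norm ball of radius $B$, with $\log|\mathcal W|\le kd\log(1+2BHT^2/\sigma)$. By Pinsker's inequality, moving $W^*$ to its nearest net point changes the law of the whole interaction by at most $1/T$. This holds for the learner and for each fixed policy, so the regret changes by $O(H)$. We may assume $W^*\in\mathcal W$.

Consider learners that choose one policy from $\Pi$ per episode. Describe such a learner by its probabilities of choosing $\pi_1,\dots,\pi_t$, as functions of the first $t-1$ trajectories. These functions take values in $[0,1]$ and satisfy linear consistency constraints. They form a convex weak\*-compact subset of a product of $L^\infty$ spaces. Trajectories have Lebesgue densities, so the regret on each instance is affine and weak\*-continuous on this set.

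Fan's theorem [Fan53] permits exchanging a minimum over a compact convex set with a supremum over a convex set, when the payoff is affine in each argument and continuous in the first. It therefore suffices to bound the Bayesian regret for each finitely supported prior on $(W^*,w_1,\dots,w_T)$.

**Step 2: Thompson sampling.** Let $\pi^*$ maximize $\sum_tJ_t$. In each episode, play a policy drawn from the posterior of $\pi^*$.

Fix an episode and the preceding history. Draw $\omega=(W,\pi_\omega)$ and $\omega'=(W',\pi_{\omega'})$ from the posterior of $(W^*,\pi^*)$. Draw $\pi,\pi'$ from the posterior of $\pi^*$. All four draws are independent.

Let $M_\omega^\pi$ be the posterior law of the trajectory of $\pi$, given $(W^*,\pi^*)=\omega$. The expected regret of the episode is at most
$$H\,\mathbb E\,\mathrm{TV}(M_\omega^{\pi_\omega},M_{\omega'}^{\pi_\omega}).\tag{5}$$
With $\bar M^\pi=\mathbb E_\omega M_\omega^\pi$, the information gained about $(W^*,\pi^*)$ is
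$$\mathbb E\,\mathrm{KL}(M_\omega^\pi\|\bar M^\pi)\ge\eta^2/4,\qquad\text{where }\eta^2:=\mathbb E\,D^2(M_\omega^\pi,M_{\omega'}^\pi).\tag{6}$$

**Step 3: residual coordinates.** Fix $\omega,\omega'$ and put $\Delta=W-W'$. For a given policy, trajectories correspond bijectively to the residuals $e_h=x_{h+1}-W'\phi(x_h,a_h)$. Let $z_h^\pi(e)$ be the feature at step $h$ of the trajectory generated by $W'$, $\pi$ and $e$. It depends only on $W'$, $\pi$ and $e_{<h}$.

Under $\omega'$, the residuals have a law $P$ that does not depend on the policy. Under $\omega$ and $\pi$, they have the law $Q^\pi$ given by
$$e_h=\Delta z_h^\pi(e)+w_h+\sigma g_h,$$
where $w$ has its posterior law given $\omega$. Thus $\eta^2=\mathbb E D^2(Q^\pi,P)$. Define $\delta_h^{\pi,\pi'}=\Delta(z_h^\pi-z_h^{\pi'})$, whose norm is at most $4B$.

**Step 4: how much translation can be concealed.** Fix $\pi,\pi'$ too, and let $b_h=\mathbb E_{Q^\pi}\|\delta_h^{\pi,\pi'}\|_2^2$. Taking conditional means under $\omega$ for the two policies gives
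$$\delta_h^{\pi,\pi'}=\big(\mathbb E^\pi[e_h|e_{<h}]-\mathbb E^{\pi'}[e_h|e_{<h}]\big)-\big(\mathbb E^\pi[w_h|e_{<h}]-\mathbb E^{\pi'}[w_h|e_{<h}]\big).$$

For the first difference, use (D1) with $L=2K$, then (D2). Its mean square under $Q^\pi$ is at most $64K^2D^2(Q^\pi,Q^{\pi'})$.

For the second, use (D1) with $L=R$, then (D2). Its mean square is at most $16R^2$ times the KL divergence between the two joint laws of $(w,e_{<h})$. The law of $w$ is common to both, and the steps are Gaussian given $w$. So this divergence equals $\sum_{j<h}b_j/(2\sigma^2)$. Therefore
$$b_h\le128K^2D^2(Q^\pi,Q^{\pi'})+\frac{16R^2}{\sigma^2}\sum_{j<h}b_j.$$

With $\Gamma=(1+16R^2/\sigma^2)^H$, iteration gives $\sum_hb_h\le128HK^2\Gamma D^2(Q^\pi,Q^{\pi'})$. Change measure from $Q^\pi$ to $P$ by (D3), and use $D(Q^\pi,Q^{\pi'})\le D(Q^\pi,P)+D(Q^{\pi'},P)$. Averaging over all four draws yields
$$\sum_h\mathbb E\,\mathbb E_P\|\delta_h^{\pi,\pi'}\|_2^2\le CHK^2\Gamma\eta^2.\tag{7}$$

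**Step 5: passing to the policy $\pi_\omega$.** Stepwise coupling with a common $w$ gives
$$\mathrm{TV}(Q^\pi,Q^{\pi_\omega})\le\sum_h\mathbb E_{Q^\pi}\min\{1,\|\delta_h^{\pi,\pi_\omega}\|_2/\sigma\}.$$
Changing measure to $P$ and using the triangle inequality, we get
$$\mathrm{TV}(Q^{\pi_\omega},P)\le(H+1)\mathrm{TV}(Q^\pi,P)+\frac1\sigma\sum_h\mathbb E_P\|\delta_h^{\pi,\pi_\omega}\|_2.\tag{8}$$

The law $P$ depends only on $\omega'$. We can therefore fix $\omega',\pi,e,h$ and average over $\omega,\pi'$. Put $y(\pi')=z_h^\pi(e)-z_h^{\pi'}(e)$ and $\Sigma=\mathbb E\,y(\pi')y(\pi')^\top$.

The policies $\pi_\omega$ and $\pi'$ have the same law. So $y(\pi_\omega)$ lies in the range of $\Sigma$, and $\mathbb E\|y(\pi_\omega)\|_{\Sigma^+}^2\le k$. By Cauchy–Schwarz and the independence of $\Delta$ and $\pi'$,
$$\mathbb E\|\Delta y(\pi_\omega)\|_2\le\mathbb E\big[\|\Delta\Sigma^{1/2}\|_F\|y(\pi_\omega)\|_{\Sigma^+}\big]\le\sqrt{k\,\mathbb E\|\Delta y(\pi')\|_2^2}.$$

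Insert this into (8), average, and apply Cauchy–Schwarz together with (7). The episode regret (5) is then at most $CH^2(K/\sigma)\sqrt{k\Gamma}\,\eta$.

By (6) and the chain rule for mutual information, the expected sum of $\eta^2$ over all episodes is at most $4\log(N|\mathcal W|)$. Cauchy–Schwarz over episodes completes the proof. ∎

## D Omitted Proofs from Section 5

### D.1 Proof of Corollary 3

If $\gamma\ge1/2$, then $\mathcal E\le1$ and $K\le B+2\sigma$, so Theorem 2 gives the claim.

If $\gamma<1/2$, then $\min\{H,\mathcal E\}=H^{16p}$. Take $N=T=\lceil\exp(c_1H^p)\rceil$ for a sufficiently small constant $c_1>0$. For large $H$ we have $C_2\lambda^{16}\le H^{16p}$. Theorem 1 then gives regret at least $c_0HT$, with $d,k,B/\sigma,\log N\le H$. ∎

### D.2 Proof of Theorem 4 (Lipschitz lower bound)

Use the program and masks of Appendix C.1, with memory bits stored exactly as $0$ or $1$. Only the implementation of a query changes.

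**The query.** For mask $\rho$, draw $j$ uniformly from the integers in $[0,2^\lambda)$ of parity $\rho$. Use the disturbance $j2^{-\lambda}$ and the drift $b2^{-\lambda}$, where $b=cs_i$. The signal is $(j+b)2^{-\lambda}$. Its law is within $2^{1-\lambda}$ in total variation of the disturbance law for mask $b\oplus\rho$.

During the next $\lambda$ steps there is no disturbance. One extra feature, with known coefficient $1$, applies the tent map $x^0\mapsto1-|2x^0-1|$. For $l\ge1$, this map sends $j'/2^l\in[0,1]$ to $j'/2^{l-1}$ or $(2^l-j')/2^{l-1}$. It thus preserves the parity of the numerator, and after $\lambda$ steps the signal equals $b\oplus\rho$ exactly.

The program takes $O(\lambda^3)$ steps. Each block can be simulated from its answer up to error $2^{1-\lambda}$. The reduction and bandit bound of Appendix C.1 therefore apply unchanged.

**Continuity.** First define the unnormalized features and the reward on the finite set of states reachable under some $\theta$, actions and disturbances. Two such states with different memory are at sup distance at least $1$. Two states with the same memory have the same clock.

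At a fixed clock value, the tent feature is $2$-Lipschitz. Every other feature either ignores $x^0$ or reads it at a step where $x^0\in\{0,1\}$. Hence, on the reachable set:

- the tent feature is $2$-Lipschitz;
- the memory features and the reward are $1$-Lipschitz;
- each query feature is $2^{-\lambda}$-Lipschitz.

Extend each function to $\mathbb R^d$ with the same constant by McShane's formula $\psi(x)=\min_y\{\psi(y)+L\|x-y\|_\infty\}$, and clip it to its original range. The signal drift then has Lipschitz constant at most $2+m2^{-\lambda}\le3$.

Normalizing the features leaves $W^*\phi$ unchanged and gives $B=O(\sqrt{km})=O(\lambda^2)$. ∎
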